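\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cU}{{\cal U}}
\newcommand{\av}[1]{\langle #1 \rangle}
\begin{document}

\letter{Free and fixed boundary conditions agree on the whole Nishimori
line of the three-dimensional random-plaquette gauge model}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The three-dimensional $\Z_2$ random-plaquette gauge model is shown to have
exactly one translation-covariant Gibbs state at every point of the
Nishimori line, the multicritical point included. The couplings are assumed
independent, integrable and almost surely non-zero, with a
translation-invariant law. The state is pure, and it is the thermodynamic
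limit under free, fixed and periodic boundary conditions. The same holds for
the even correlations of the square-lattice spin glass and for the analogous
gauge model in every higher dimension. For Gaussian and $\pm J$ couplings it
follows that averaged Wilson loops and the derivative of the pressure are
continuous along the line. In this sense the transition associated with the
threshold of the toric code with faulty measurements is not of first order.
\end{abstract}

\section{Introduction}

In an Ising ferromagnet the Griffiths inequalities \cite{griff} produce two
thermodynamic limits, one for free and one for fixed boundary conditions,
and order them:
\begin{equation}
 \av{S_A}^{\rm free} \leq \av{S_A}^{\rm fix} .
 \label{order}
\end{equation}
Strict inequality for an observable that respects the symmetry of the model
signals a first-order transition. Lebowitz \cite{leb} confined this
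possibility to a countable set of temperatures. The exceptional set was
removed much later, through the work of Bodineau \cite{bod}, of Aizenman,
Duminil-Copin and Sidoravicius \cite{ads} and of Raoufi \cite{raoufi}. These
proofs need ferromagnetic interactions.

Morita, Nishimori and Contucci \cite{mnc} established Griffiths inequalities
for Gaussian spin glasses with arbitrary many-body interactions on the
Nishimori line (NL) \cite{nishi}, and Kitatani \cite{kitatani} treated other
distributions. The two limits therefore exist on the NL and satisfy
(\ref{order}) after averaging over the disorder. Whether they are equal was
left open in \cite{mnc}. Convexity of the pressure gives equality for the
interaction terms outside a countable set, and results for almost every
noise level are familiar in inference \cite{macris,montanari}. Such
arguments say nothing at the multicritical point. They also apply to
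mean-field $p$-spin models, which do have a first-order transition on the NL
\cite{gns}. In two dimensions, equality for Gaussian couplings can be
extracted from the rounding theorem of Aizenman and Wehr \cite{aw}, whose
mechanism is not available in three.

In this paper we prove equality at {\it every} point of the NL, and in {\it
every} dimension $d\geq2$, for the hypercubic models whose frustration is
carried by points. For $d=2$ this is the spin glass on the square lattice.
For $d=3$ it is the random-plaquette gauge model, whose NL describes optimal
error correction in the toric code with faulty measurements \cite{dklp,whp}.
To our knowledge the nature of its transition has been studied only by
numerical and heuristic methods \cite{whp,ohno,bv}. We also show that the
common limit is the only translation-covariant Gibbs state. The couplings
must be independent, integrable and non-zero, with a translation-invariant
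law. The Edwards--Anderson model in $d\geq3$ is not in this family and is
not covered.

The proof uses the bonds on which two replicas disagree. Exchanging replicas
on finite parts of this set is a known device \cite{houdayer,sheffield}, and
so is the control of its infinite parts by the Burton--Keane argument
\cite{bk}; see \cite{ads,raoufi,hk} for random currents and \cite{pei} for
spin glasses. These tools leave open the possibility of a single doubly
infinite line of disagreement with positive density, the scenario isolated
by Newman and Stein \cite{ns1} for planar ground states. The new ingredient
is inequality (\ref{main}), which permits the replicas to be exchanged along
an arbitrarily long {\it open} piece of such a line at a cost independent of
its length.

Section 2 contains the statement and its proof. Section 3 derives the
absence of a first-order transition and other consequences. A combinatorial
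construction is left to the appendix.

\section{Uniqueness}

Let $d\geq2$ and $\Lambda_n=\{-n,\dots,n\}^d$. For a box
$\Lambda\subset\Z^d$, let $E(\Lambda)$ be the set of bonds with both ends in
$\Lambda$, and $\bar E(\Lambda)$ the set with at least one end in $\Lambda$.
For a set $D$ of bonds, $\partial D$ is the set of sites of odd degree in
$D$, and $D$ is {\it even} if $\partial D=\emptyset$. We put an Ising spin
$S_p$ on each elementary square $p$ and consider the potential
\begin{equation}
 U=\sum_e K_eS_e \; , \qquad S_e=\prod_{p\ni e}S_p \; ,
 \label{model}
\end{equation}
where $e$ runs over bonds. These are disordered versions of Wegner's models
\cite{wegner}. On the dual lattice, $S_e$ is a nearest-neighbour product for
$d=2$ and a plaquette variable for $d=3$. The observables
$S_B=\prod_{e\in B}S_e$, with $B$ finite, are the even spin products for
$d=2$ and the Wilson loops and their products for $d=3$.

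The couplings $K_e$, which include the inverse temperature, are independent,
and the law of $K_e$ depends at most on the direction of $e$. Their joint
law is $\Pb$, with average $[\,\cdot\,]$. We assume
\begin{equation}
 [f(-K_e)]=[f(K_e)\,\rme^{-2K_e}] \; , \qquad
 \Pb(K_e=0)=0 \; , \qquad [\,|K_e|\,]<\infty \; ,
 \label{nl}
\end{equation}
for all $f\geq0$. The first relation is the NL condition. Our main examples
are the {\it Gaussian model}, where $K_e$ has mean and variance $x^2>0$ as
in \cite{mnc}, and the {\it $\pm J$ model}, where $K_e=-\beta$ with
probability $q=1/(1+\rme^{2\beta})$ and $K_e=\beta>0$ otherwise.

We identify a configuration with the family $S=(S_e)$, whose negative bonds
form an even set. A {\it Gibbs state} is a probability measure on such
families whose conditional law on each $E(\Lambda)$, given the other bonds,
is proportional to $\exp(\sum_{e\in E(\Lambda)}K_eS_e)$ on the allowed
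configurations. It is {\it pure} if its tail is trivial. A {\it
translation-covariant} Gibbs state is a measurable choice of a Gibbs state
for almost every $K$ which commutes with translations.

By a {\it boundary condition around} $\Lambda$ we mean a finite set
$F\supset\bar E(\Lambda)$ of bonds and a subgroup $C\subset\{\pm1\}^F$ with
two properties: $\prod_{e\ni v}S_e=1$ for all $S\in C$ and $v\in\Lambda$,
and $C$ contains the reversal of every even subset of $E(\Lambda)$. The
average over $C$ with weight $\exp(\sum_{e\in F}K_eS_e)$ is $\av{\cdot}_C$.
Finite even sets are sums of elementary squares modulo 2. Hence for
$F=\bar E(\Lambda_n)$ the smallest such group describes spins fixed to $+1$
outside $\Lambda_n$. The largest describes free spins, because odd sites
outside the box can be joined in pairs outside the box. We write
$\av{\cdot}_n^{\rm fix}$ and $\av{\cdot}_n^{\rm free}$ for these two
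averages. The model on a torus containing $\bar E(\Lambda)$ is another
example.

\medskip
\noindent{\bf Theorem.} {\it Let $d\geq2$ and assume (\ref{nl}). For every
finite set $B$ of bonds, almost surely,
\begin{equation}
 \lim_{n\to\infty}\av{S_B}_n^{\rm free}
 =\lim_{n\to\infty}\av{S_B}_n^{\rm fix}=:\av{S_B} \; .
 \label{equal}
\end{equation}
Any sequence of boundary conditions around $\Lambda_n$, in the above sense,
gives the same limit in mean square. The state $\av{\cdot}$ is almost surely
pure, and it is the only translation-covariant Gibbs state.}
\medskip

\noindent{\it Reformulation by gauge symmetry.} Let $s_e$ be the sign of
$K_e$ and $s_B=\prod_{e\in B}s_e$. The {\it frustration} at a site $v$ is
$\prod_{e\ni v}s_e$. Let $\cG_C$ be the $\sigma$-field of events that depend
on $(K_e)_{e\in F}$ and are invariant under $K\mapsto SK=(S_eK_e)$ for all
$S\in C$. By (\ref{nl}) the law of $K_e$ is $\rme^{K_e}$ times a symmetric
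measure. Thus, for functions $f$ of the couplings in $F$,
\begin{equation}
 [f(K)\,|\,\cG_C]=\av{f(SK)}_C \; , \qquad
 \av{S_B}_C=s_B\,[s_B\,|\,\cG_C] \; .
 \label{gauge}
\end{equation}

For free spins in $\Lambda_n$, $\cG_C$ is the $\sigma$-field $\cS_n$
generated by the moduli $|K_e|$ on $\bar E(\Lambda_n)$ and the frustrations
in $\Lambda_n$. Let $\cT_n$ consist of all events invariant under reversal
of the couplings on even subsets of $E(\Lambda_n)$. For
$B\subset E(\Lambda_n)$ the function
\begin{equation}
 M_B^n(K)=s_B\av{S_B}_n^{\rm fix}
\end{equation}
is a version of $[s_B|\cT_n]$. Every boundary condition around $\Lambda_n$
satisfies $\cS_n\subset\cG_C\subset\cT_n$. Conditional expectations are
orthogonal projections, so
\begin{equation}
 [(\av{S_B}_C-\av{S_B}_n^{\rm fix})^2]\leq
 \Delta_n(B):=[\av{S_B}_n^{\rm fix}]-[\av{S_B}_n^{\rm free}] \; .
 \label{sandwich}
\end{equation}

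The $\cS_n$ increase to the $\sigma$-field $\cS$ of all moduli and
frustrations, and the $\cT_n$ decrease to a $\sigma$-field $\cT\supset\cS$.
By martingale convergence the limits in (\ref{equal}) exist and equal
$s_B[s_B|\cS]$ and $s_B[s_B|\cT]$. Put $M_B=\limsup_nM_B^n$ and let $M$ be
the family of all $M_B$. Then $M_B$ is a version of $[s_B|\cT]$ which is
exactly invariant under reversal of any finite even set. The first two
assertions of the theorem follow once we show that
\begin{equation}
 M_B=[s_B\,|\,\cS] \quad \mbox{almost surely, for all }B \; .
 \label{goal}
\end{equation}
This is a conditional mixing problem of the kind discussed in \cite{rvh}.

\medskip
\noindent{\it An inequality for two replicas.} For a finite set $D$ of
bonds, not necessarily even, let $K^D$ be $K$ with the signs on $D$
reversed, and let $R_D(K)=\exp(-2\sum_{e\in D}K_e)$. Condition (\ref{nl})
gives
\begin{equation}
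 [f(K^D)R_D(K)]=[f(K)] \; .
 \label{flip}
\end{equation}
In particular the reversal preserves null sets. It also maps each of $\cS$
and $\cT$ to itself. Testing against $\cG$-measurable functions, we find for
$\cG=\cS$ or $\cT$ that
\begin{equation}
 [f(K^D)R_D\,|\,\cG]=[R_D\,|\,\cG]\;[f\,|\,\cG](K^D) \; .
 \label{condflip}
\end{equation}
Set $\mu=[R_D|\cS]>0$. By (\ref{flip}), $[h\mu]=[h(K^D)]$ for
$\cS$-measurable $h\geq0$. The effect of the reversal on the frustrations
depends only on $T=\partial D$. Therefore $\mu=\mu_T$ depends only on $T$,
and
\begin{equation}
 [\mu_T]=1 \; , \qquad \mu_\emptyset=1 \; .
 \label{mu}
\end{equation}

Let $K$ and $K'$ be two copies of the couplings which share their moduli and
frustrations and are independent given these. Their joint law $\Q$, with
expectation $\E$, is translation invariant. The {\it disagreement set}
\begin{equation}
 \tau=\{e: K'_e=-K_e\}
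\end{equation}
is even. For $\Phi\geq0$ we have
\begin{equation}
 \E\left(\Phi(K^D,K'^D)\,\frac{R_D(K)R_D(K')}{\mu_{\partial D}}\right)
 =\E\,\Phi(K,K') \; .
 \label{pair}
\end{equation}
It suffices to check this for $\Phi=f(K)g(K')$. With $h=[f|\cS][g|\cS]$,
equation (\ref{condflip}) turns the left-hand side into
$[\mu_{\partial D}\,h(K^D)]=[h]$, which is the right-hand side.

Now fix a finite set $T$ of sites. Let ${\cal A}$ be an event determined by
$\tau$, on which a finite set $D(\tau)\subset\tau$ with
$\partial D(\tau)=T$ has been chosen measurably. Then for every measurable
set ${\cal N}$ of coupling configurations
\begin{equation}
 \Q\left({\cal A},\;K^{D(\tau)}\in{\cal N}\right)\leq\sqrt{\Pb({\cal N})}\; .
 \label{main}
\end{equation}
To prove this, take for $\Phi$ in (\ref{pair}) the indicator of
$\{{\cal A},\,D(\tau)=D,\,K\in{\cal N}\}$. Reversing both replicas leaves
$\tau$ unchanged, and $R_D(K)R_D(K')=1$ when $D\subset\tau$. Summing over
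$D$, we get
\begin{equation}
 \E\left(\mu_T^{-1}\,{\bf 1}\{{\cal A},\,K^{D(\tau)}\in{\cal N}\}\right)
 \leq\Pb({\cal N}) \; .
\end{equation}
The Cauchy--Schwarz inequality and (\ref{mu}) give (\ref{main}). The bound
depends neither on $T$ nor on the size of $D(\tau)$.

\medskip
\noindent{\it Geometry of the disagreement set.} We claim that there is
$c>0$ with the following property. For every $r$ there is a non-random set
$T_r$ of zero or two sites such that
\begin{equation}
 \Q\Big(\exists\mbox{ finite }D:\;
 \tau\cap E(\Lambda_r)\subset D\subset\tau,\;\partial D=T_r\Big)\geq c \; .
 \label{geom}
\end{equation}

The number of ends of a connected graph is the supremum of the number of
infinite components left by deleting finitely many bonds. We use the
Burton--Keane theorem in the following form \cite{bk,blps}: a
translation-invariant random subgraph of $\Z^d$ almost surely has no cluster
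with more than two ends. We first deduce that, almost surely,
\begin{equation}
 \mbox{$\tau\setminus F$ has at most two infinite components for every
 finite $F$.}
 \label{ends}
\end{equation}

Otherwise there is a box $\Lambda=\Lambda_n$, $n\geq3$, such that with
positive probability three distinct infinite components of
$\tau\setminus E(\Lambda)$ contain sites $u_1,u_2,u_3\in\Lambda$. The
appendix provides a connected set $H\subset E(\Lambda)$ through these sites
such that $E(\Lambda)\setminus H$ still connects all of $\Lambda$. In a
connected graph, any finite set of sites of even cardinality is $\partial$
of a finite set of bonds: join the sites in pairs and add the paths modulo
2. So we can choose $H'\subset E(\Lambda)\setminus H$ with
$\partial(H\cup H')=\partial(\tau\cap E(\Lambda))$. Replacing
$\tau\cap E(\Lambda)$ by $H\cup H'$ creates a cluster with at least three
ends, and it changes $\tau$ by one of finitely many even sets $D$. For even
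$D$, equations (\ref{condflip}) and (\ref{mu}) give
$\E(\Phi(K,K'^D)R_D(K'))=\E\,\Phi(K,K')$, so such a change preserves
positive probability. This contradicts the Burton--Keane theorem and proves
(\ref{ends}).

Next, for a box $\Lambda$, put
$A=\partial(\tau\cap E(\Lambda))=\partial(\tau\setminus E(\Lambda))$. Call a
component of $\tau\setminus E(\Lambda)$ {\it odd} if it contains an odd
number of sites of $A$. A finite graph has an even number of sites of odd
degree. Hence finite components are not odd, and each cluster of $\tau$
contains an even number of odd components. By (\ref{ends}) there are two
cases.
\begin{itemize}
\item[(a)] No component is odd. Pairing the sites of $A$ within
 $\tau\setminus E(\Lambda)$ completes $\tau\cap E(\Lambda)$ to a finite
 $D\subset\tau$ with $\partial D=\emptyset$.
\item[(b)] There are exactly two infinite components, both odd and both in
 the same cluster of $\tau$. If $a$ lies in one and $b$ in the other, the
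 same pairing gives a finite $D$ with $\partial D=\{a,b\}$.
\end{itemize}
If $\tau$ has no two-ended cluster, (a) holds for every box. If this has
positive probability, (\ref{geom}) follows with $T_r=\emptyset$.

We may therefore suppose that $\tau$ almost surely has a two-ended cluster
$I$. By (\ref{ends}) it is the only infinite cluster, and
$\rho=\Q(0\in I)>0$. Given $L\geq\ell\geq r$, call a site $z$ {\it good} if
$z\in I$ and the following hold:
\begin{itemize}
\item $I\setminus E(z+\Lambda_\ell)$ has two infinite components, and its
 finite components lie in $z+\Lambda_L$;
\item every site of $I$ in $z+\Lambda_\ell$ is joined to $z$ by a path of
 $\tau$ in $z+\Lambda_L$.
\end{itemize}
Taking $\ell$ and then $L$ large, we have $\Q(0\mbox{ is good})\geq\rho/2$.
Three independent uniform sites of a large box are all good with probability
at least $\rho^3/8$, by Jensen's inequality, and they are rarely close to
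each other. Hence there are non-random $z_1,z_2,z_3$, with disjoint boxes
$z_i+\Lambda_L$, which are all good with probability at least $\rho^3/16$.

On this event each $z_j$ lies in an infinite component of
$I\setminus E(z_i+\Lambda_\ell)$ for $i\neq j$. For at least one $i$ the
other two sites lie in different components. Indeed, if not, let $I_i$ be
the infinite component containing neither of them. It meets
$z_i+\Lambda_\ell$ because $I$ is connected. It avoids $z_j+\Lambda_\ell$
for $j\neq i$, since otherwise it would contain $z_j$. Then $I_1,I_2,I_3$
are distinct infinite components of $\tau$ with the bonds of the three boxes
deleted, contrary to (\ref{ends}).

Some fixed $i$ thus separates the other two sites with probability at least
$\rho^3/48$. Translate $z_i$ to the origin, call the other two sites $a$ and
$b$, and apply (a) or (b) to $\Lambda_\ell$. This gives (\ref{geom}) with
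$c=\rho^3/96$, either for $T_r=\emptyset$ or for $T_r=\{a,b\}$.

\medskip
\noindent{\it The replicas are in the same state with positive probability.}
Enumerate the finite sets of bonds as $B_1,B_2,\dots$ and put
$\|M\|=\sum_j2^{-j}|M_{B_j}|$. Fix $\epsilon>0$, and choose $\delta>0$ with
$\delta+\sqrt\delta\leq c/2$. There are $r$ and a function $\tilde M$ of the
couplings in $E(\Lambda_r)$ such that
${\cal N}=\{\|M-\tilde M\|>\epsilon\}$ has probability at most $\delta$. Let
${\cal A}$ be the event in (\ref{geom}), and let $D=D(\tau)$ be the first
admissible set in the enumeration. Let $\Gamma$ be a non-random finite set
of bonds with $\partial\Gamma=T_r$.

On ${\cal A}$ the configuration $K^D$ coincides with $K'$ on $E(\Lambda_r)$,
and it differs from $K^\Gamma$ on a finite even set. Therefore
\begin{equation}
 \tilde M(K^D)=\tilde M(K') \; , \qquad M(K^D)=M(K^\Gamma) \; .
\end{equation}
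By (\ref{main}), with probability at least $c-\sqrt\delta-\delta$ the event
${\cal A}$ occurs and neither $K^D$ nor $K'$ belongs to ${\cal N}$. Hence
\begin{equation}
 \Q\left(\|M(K')-M(K^\Gamma)\|\leq2\epsilon\right)\geq c/2 \; .
\end{equation}
Here $M(K^\Gamma)$ is a function of $K$ alone. Introduce a third replica
$K''$, so that $K'$ and $K''$ are independent and identically distributed
given $K$. By Jensen's inequality, $M(K')$ and $M(K'')$ are both within
$2\epsilon$ of $M(K^\Gamma)$ with probability at least $c^2/4$. The pair
$(K',K'')$ has law $\Q$. Letting $\epsilon\to0$, we find that the event
${\cal E}=\{M(K)=M(K')\}$ satisfies
\begin{equation}
 w:=\Q({\cal E})\geq c^2/4>0 \; .
\end{equation}

\medskip
\noindent{\it Proof of (\ref{goal}).} We compare translation invariance of
the weight of a state with its response to a local change of couplings, an
idea used for metastates in \cite{ns2}. The conditional probability
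$\Q({\cal E}\,|\,K)$ is a translation-invariant function of $K$, so by
ergodicity it equals $w$ almost surely.

Fix a finite $D$ and put $r_D=[R_D|\cT]$. Since
\begin{equation}
 R_D=\prod_{e\in D}\left(\cosh2|K_e|-s_e\sinh2|K_e|\right) ,
 \label{expand}
\end{equation}
$r_D$ is a function of $M$ and the moduli. By (\ref{condflip}) with
$\cG=\cT$, the same is true of $M(K^D)$. Thus ${\cal E}$ is unchanged, up to
a null set, when both replicas are reversed on $D$, and $r_D(K')=r_D(K)$ on
${\cal E}$. Equation (\ref{pair}) with $\Phi=f(K){\bf 1}_{\cal E}$ gives
\begin{equation}
 \eqalign{
 w\,[f]&=\E\left(f(K^D)\,{\bf 1}_{\cal E}\,
   R_D(K)R_D(K')/\mu_{\partial D}\right)\\
 &=\E\left(f(K^D)\,{\bf 1}_{\cal E}\,
   R_D(K)\,r_D(K')/\mu_{\partial D}\right)\\
 &=w\left[f(K^D)R_D\,r_D/\mu_{\partial D}\right] .}
\end{equation}
In the second line we conditioned on $K$ and on the $\sigma$-field $\cT$ of
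the second replica, using conditional independence given $\cS\subset\cT$.

Since $w>0$ and $f\geq0$ is arbitrary, comparison with (\ref{flip}) shows
that $r_D=\mu_{\partial D}$. That is, $[R_D|\cT]=[R_D|\cS]$ for every finite
$D$. Because $K_e\neq0$, equation (\ref{expand}) expresses $s_B$ as a linear
combination of the $R_D$, $D\subset B$, with $\cS$-measurable coefficients.
This proves (\ref{goal}).

\medskip
\noindent{\it Other covariant states.} The state $\av{\cdot}$ is Gibbs, as a
limit of the states with fixed boundary condition. It is covariant because
$\av{S_B}=s_B[s_B|\cS]$. Let $\nu_K$ be any translation-covariant Gibbs
state. Draw $S$ from $\nu_K$, put $\hat K=SK$, and let $\hat\Pb$ be the
translation-invariant law of $\hat K$. We show that $\hat\Pb=\Pb$.

The orbit of the couplings in $E(\Lambda_n)$ under even reversals is
specified by their moduli, the frustrations at interior sites, and the
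products $b_v$ of the signs of the bonds of $E(\Lambda_n)$ at boundary sites
$v$. Given the orbit, $\hat\Pb$ and $\Pb$ agree by the Gibbs property. The
moduli and interior frustrations also have the same law under both, since
they are the same for $\hat K$ and $K$. Given these, any two possible
vectors $(b_v)$ are related by reversing a subset of the set $F_n$ of bonds
joining boundary sites, because the boundary is connected. If there are
$N_n$ boundary sites, each possible vector therefore has conditional
$\Pb$-probability at least $2^{-N_n}\exp(-2\sum_{e\in F_n}|K_e|)$. By the
chain rule, the relative entropy $h_n$ of $\hat\Pb$ with respect to $\Pb$ on
$E(\Lambda_n)$ satisfies
\begin{equation}
 h_n\leq N_n\log2+2\sum_{e\in F_n}[\,|K_e|\,]=O(n^{d-1}) \; .
\end{equation}
Relative entropy with respect to a product measure is superadditive, so
$h_n\geq\lfloor(2n+1)/(2k+1)\rfloor^d\,h_k$. Hence $h_k=0$ for every $k$,
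and $\hat\Pb=\Pb$.

The conditional expectation of $S_B$ under $\nu_K$, given the bonds outside
$E(\Lambda_n)$, is $s_BM_B^n(\hat K)$, where $s_B$ refers to $K$. By
$\hat\Pb=\Pb$ and (\ref{goal}), it converges almost surely to
\begin{equation}
 s_B\,[s_B|\cS](\hat K)=s_B\,[s_B|\cS](K)=\av{S_B} \; .
\end{equation}
So under $\nu_K$ the conditional expectation of every $S_B$ given the tail
is the constant $\av{S_B}$. It follows that $\nu_K$ is pure and equal to
$\av{\cdot}$. The theorem is proved.

\section{Physical consequences}

Consider the Gaussian or the $\pm J$ model in any dimension $d\geq2$. The
quantity $\Delta_n(B)$ in (\ref{sandwich}) is a continuous function of $x$,
or of $\beta$, and it decreases to zero. By Dini's theorem the convergence
is uniform on compact subsets of $(0,\infty)$. Consequently {\it every
correlation function $[\av{S_B}]$ is continuous along the whole NL.} In
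three dimensions no averaged Wilson loop jumps at the multicritical point.

The same holds for the derivative of the pressure. Let $P_n$ be the averaged
logarithm of the free partition function, with normalized trace over the
spins, and let $p=\lim_nP_n/|\Lambda_n|$. In the Gaussian model the first
identity of \cite{mnc} reads
$\rmd P_n/\rmd x=\sum_ex(1+[\av{S_e}_n^{\rm free}])$. Applying
(\ref{sandwich}) around each bond far from the boundary, we obtain
\begin{equation}
 \frac{\rmd p}{\rmd x}=d\,x\,(1+[\av{S_e}]) \; ,
 \label{dp}
\end{equation}
which is continuous. In the $\pm J$ model,
\begin{equation}
 \eqalign{
 \frac{\partial P_n}{\partial\beta}&=\sum_e[s_e\av{S_e}_n^{\rm free}]\; ,\\
 \frac{\partial P_n}{\partial q}&=\sum_e\left[s_e\log\left(\cosh2\beta
  -s_e\av{S_e}_n^{\rm free}\sinh2\beta\right)\right] .}
\end{equation}
Divided by $|\Lambda_n|$, both converge locally uniformly on the NL, again
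by (\ref{sandwich}). In both models, therefore, {\it the pressure is
continuously differentiable along the NL.}

For Gaussian couplings we can also exclude a first-order transition across
the line. Let $p(a,b)$ be the pressure for $K_e=a\xi_e+b$, with $\xi_e$
standard Gaussian. It is a convex function, and the NL is the curve
$(x,x^2)$. Let $(g_a,g_b)$ be a subgradient at a point of this curve. By
(\ref{gauge}), $[\av{\rme^{\delta U}}_n^{\rm free}]=[\exp(\delta\sum_eK_e)]$,
so Jensen's inequality gives
\begin{equation}
 p\left((1+\delta)x,(1+\delta)x^2\right)-p(x,x^2)
 \leq d\,x^2(\delta+\delta^2/2)
\end{equation}
for $\delta$ of either sign. This forces $g_a+xg_b=d\,x$. Equation
(\ref{dp}) forces $g_a+2xg_b=d\,x(1+[\av{S_e}])$. The subgradient is thus
unique, and {\it $p(a,b)$ is differentiable as a function of both variables
at every point of the NL.}

In the $\pm J$ model with $d=3$, negative couplings represent the qubit and
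measurement errors of the toric code, and the frustrations are the observed
detection events \cite{dklp}. Then $\cS_n$ is the record of these events in
a space--time box. The $\sigma$-field $\cT_n$ contains the entire record
together with the true errors outside the box. By (\ref{goal}), the optimal
estimate of a local error pattern from the first is asymptotically as good
as that from the second. This holds uniformly for error rates in compact
subsets of $(0,1/2)$, and so through the threshold.

Finally we return to the Gaussian model on the square lattice, with spins
$S_i$ and magnetization $m=\lim_n[\av{S_i}_n^{\rm fix}]$. As in \cite{mnc},
the multicritical point is $x_c=\inf\{x:m>0\}$. We show that
\begin{equation}
 \lim_{|i|\to\infty}\;\lim_{n\to\infty}[\av{S_0S_i}_n^{\rm free}]=m^2
 \label{lro}
\end{equation}
for every $x>0$, and that $m$ is continuous at every $x\neq x_c$.

Put $t=x^2$. Take independent fair signs $\sigma_i$ and Brownian motions
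$W_{ij}$, and set $Y_{ij}(t)=\sigma_i\sigma_j(t+W_{ij}(t))$ and
$K_{ij}=t+W_{ij}(t)$. Let $\cU_n^t$ be generated by the paths $Y$ up to time
$t$ and the $\sigma_i$ outside $\Lambda_n$, and let $\cU^t=\bigcap_n\cU_n^t$.
Bayes' formula gives $\av{S_A}_n^{\rm fix}=\sigma_A\E(\sigma_A|\cU_n^t)$ for
finite sets $A$ of spins. With $v_i(t)=\E(\sigma_i|\cU^t)$ we have
$m=\E\,\sigma_iv_i(t)=\E\,v_i(t)^2$, and $\sigma_iv_i(t)$ is a
translation-covariant function of the $W$. By (\ref{equal}),
$G_i=\E(\sigma_0\sigma_i|\cU^t)$ is a function of $Y(t)$ alone. For $i$
outside $\Lambda_n$ we can write
$G_i=\E(\sigma_i\E(\sigma_0|\cU_n^t)\,|\,\cU^t)$, so
$G_i-v_0(t)v_i(t)\to0$ in mean square as $|i|\to\infty$. Since the field $W$
is mixing under translations, (\ref{lro}) follows.

The magnetization is right-continuous, as a decreasing limit of continuous
non-decreasing functions. For left-continuity let $x_c^2<t_0<t$, and let
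$m_0>0$ be the magnetization at $t_0$. By the ergodic theorem the spatial
average of $v_i(t_0)v_i(t)$ tends to $\E\,v_0(t_0)v_0(t)=m_0$. So the
spatial average of $v_i(t_0)G_i$ tends to $m_0v_0(t)$. The paths $Y$ are
continuous, and therefore $v_0(t)$ is measurable with respect to the
$\sigma$-field generated by the $\cU^{t'}$, $t'<t$. Martingale convergence
gives $v_0(t')\to v_0(t)$ in mean square as $t'\uparrow t$, as required.

We have not excluded a jump of the planar magnetization at $x_c$ itself. The
equality of the two limits for the Edwards--Anderson model in $d\geq3$ also
remains open here. Two replicas of that model disagree on surfaces, a large
piece of which may have a large boundary, and we know of no substitute for
(\ref{geom}).

\appendix
\setcounter{section}{1}
\section*{Appendix}

We show that for $n\geq3$ and any three sites of $\Lambda_n$, not
necessarily distinct, there is a connected set $H\subset E(\Lambda_n)$
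through them such that $E(\Lambda_n)\setminus H$ connects all sites of
$\Lambda_n$. Call the three sites terminals.

Let $d=2$. If a terminal lies in the leftmost or rightmost column, put its
horizontal bond in $H$ and replace the terminal by the other end of that
bond. All terminals now lie in interior columns. Choose an interior row with
no terminal and call it the base row. Add to $H$ the vertical segment from
each terminal to the base row, and the shortest segment of the base row
containing the feet of these segments. Then $H$ is connected.

The complement of $H$ contains both outer columns, a whole interior column,
a whole row and, in every row except the base row, all bonds between
interior columns. It therefore connects the outer columns and all sites off
the base row. An interior site of the base row keeps a vertical bond unless
segments reach it from both above and below. This can happen for at most one
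site. In that case there are at most two feet, so the site is an end of the
horizontal segment. It then keeps a horizontal bond to a site that is
already connected.

For $d\geq3$ write $\Lambda_n=Q\times Q'$, with $Q$ two-dimensional. Join
each terminal $(y,z)$ to $(y,0)$ by a path in $\{y\}\times Q'$, and apply
the planar construction to the resulting sites of $Q\times\{0\}$. The
complement of $H$ connects each plane $Q\times\{z\}$. It also contains all
bonds of $\{y\}\times Q'$ for any $y$ which is not the projection of a
terminal, and these join the planes to one another.

\end{document}
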